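\documentclass[a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,stmaryrd}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Sph}{\mathbb S^2}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}
\newcommand{\de}{\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\res}{\mathbin{\llcorner}}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

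\title[Sharp regularity and compactness for Gauss graphs]{Sharp regularity and compactness for Gauss graphs with integrable curvatures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A Lipschitz graph in $\R^3$ with second fundamental form in $L^2$ and Gaussian curvature in $L^q$, $q>1$, is shown to be of class $C^{1,\alpha}$, with the optimal exponent $\alpha=(q-1)/(3q-1)$. No sign condition is imposed on the curvature. The corresponding a priori estimate holds with the second fundamental form in $L^p$ exactly when $2/p+1/q<2$. For $p=2$, a uniform continuity estimate for the normals of closed generalized Gauss graphs is also proved. Together, these results extend Langer's compactness theorem to the critical exponent under an $L^q$ bound on the Gaussian curvature, and show that the limits of smooth Gauss graphs are classical immersed surfaces. Applications to the Canham--Helfrich functional and to $W^{2,2}$ isometric immersions are given.
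\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The equilibrium shapes of a biological membrane are usually described as minimizers of the \emph{Canham--Helfrich functional}
\begin{equation}\label{CH}
\cE(M)\coloneqq\int_M\big(\alpha_H(H-H_0)^2-\alpha_KK\big)\,\de\cH^2 .
\end{equation}
Here $M\subset\R^3$ is a closed oriented surface with second fundamental form $A$, mean curvature $H=\tr A$, and Gaussian curvature $K=\det A$. Kubin, Lussardi, and Morandotti \cite{KLM} minimized \eqref{CH} among the \emph{generalized Gauss graphs} of Anzellotti, Serapioni, and Tamanini \cite{AST}, which are currents modeled on the graph of the normal map. One of their classes of competitors is defined by a bound on the area and on $\int K^2$. In that class, a bound on $\cE$ is equivalent to a bound on the case $q=2$ of
\begin{equation}\label{F}
\cF_q(M)\coloneqq\int_M\big(1+|A|^2+|K|^q\big)\,\de\cH^2 .
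\end{equation}
The functional $\cF_2$ is the natural quadratic energy of the theory \cite{AST,Del}. The minimizers found in this way are $C^2$-rectifiable \cite[Theorem~4.12]{KLM}, by a theorem of Menne \cite{Men}. This leaves open whether they are surfaces, and more generally what a limit of smooth surfaces with bounded $\cF_q$ looks like.

If $A\in L^p$ with $p>2$, such questions are settled by the compactness theorem of Langer \cite{Lan} and the regularity theorem of Hutchinson \cite{Hut}. For $p=2$ there are bi-Lipschitz parametrizations \cite{Tor,MS,BZ}, but the normal may be discontinuous and the topology may change in the limit. The last term in \eqref{F} does not bring us back to the case $p>2$. The bound on $\cF_2$ is read in \cite[Section~4.2]{KLM} as an $L^4$ bound on the curvatures, but it is such a bound only for their geometric mean, and $A$ need not belong to any $L^p$ with $p>2$ (see Remark~\ref{rem:sharp}).

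The results we know that improve the regularity of a $W^{2,2}$ surface use pointwise information on $K$. If $K=0$, the surface is developable and of class $C^{1,1/2}$ \cite{Kir,Pak,MP}; see also \cite{Jer}. If $K>0$, it is locally convex, and elliptic theory applies \cite{Sve,LMP,HV}. The device of perturbing $\nabla u$ by a skew linear map \cite{Sve,Kir} also shows that a $W^{2,2}$ function $u$ with $\det D^2u$ bounded from below is of class $C^1$. We are not aware of any H\"older estimate that allows $K$ to change sign, even when $K$ is bounded.

In this paper we show that an integral bound on $K$ is enough, and we determine exactly what it gives. Our main result, Theorem~\ref{thm:main}, is an interior $C^{1,\alpha}$ estimate for functions of two variables with $D^2u\in L^p$ and $\det D^2u\in L^q$, where $p,q\in(1,\infty)$,
\begin{equation}\label{range}
\frac2p+\frac1q<2,\qquad\text{and}\qquad\alpha=\frac{2pq-p-2q}{2pq-p+2q}.
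\end{equation}
The condition in \eqref{range} is necessary. The exponent is optimal whenever $q\geq p/2$; for smaller $q$ the hypothesis on the determinant is redundant. For $p\geq2$ the result is a regularity theorem, and for $p<2$ it is an a priori estimate. When $p=q$, the threshold is $3/2$ instead of the Sobolev exponent $2$. For $\cF_2$ the exponent is $\alpha=1/5$.

Theorem~\ref{thm:currents} deals with all closed special generalized Gauss graphs with finite $\cF_q$. Their normals obey a uniform continuity estimate, and they are $C^{1,\alpha}$ surfaces near every point of density less than two. Theorem~\ref{thm:compact} states that closed immersed surfaces with bounded $\cF_q$ are compact in the class of $C^{1,\alpha}$ immersions, with no branching and no change of topology. As a consequence, under the bound on $\int K^2$, the functional \eqref{CH} has minimizers that are classical immersed surfaces of prescribed genus (Theorem~\ref{thm:min}).

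The proof of Theorem~\ref{thm:main} starts from the identity
\begin{equation}\label{idea}
\frac{\de^2}{\de t^2}\int\Psi\big(\partial_1u(x_1,t)\big)\,\de x_1=-\int\Psi''(\partial_1u)\det D^2u\,\de x_1 .
\end{equation}
For quadratic $\Psi$ this is a version of the integral formula of Bernstein used by Heinz \cite{Hei}. We take $\Psi$ supported in a short interval. Then \eqref{idea} says that a thin layer across which the slope changes stays thin over a long distance, and a long thin layer requires a large amount of bending energy. The main difficulty is to isolate one layer from the rest of the surface. We do so by proving that the level sets of $\partial_1u$ are almost convex in the horizontal direction (Lemma~\ref{lem:chord}).

The paper is organized as follows. Section~\ref{sec:review} recalls what we need about generalized Gauss graphs. Section~\ref{sec:graphs} contains the estimate for graphs and the examples showing that it is sharp. Section~\ref{sec:closed} treats closed surfaces and the minimization problem.

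\subsection{Motivations from elastic sheets and outlook}
For a thin elastic sheet with a prescribed metric, the configurations of finite bending energy are the $W^{2,2}$ isometric immersions. Here the bound on $K$ is part of the model, because $K$ is determined by the metric. Corollary~\ref{cor:iso} shows that every such configuration has a H\"older continuous normal, with any exponent below $1/3$, for every smooth metric.

Three questions are left open. We do not prove H\"older continuity at branch points of a generalized Gauss graph, where Theorem~\ref{thm:currents} only gives a logarithmic estimate. For $p<2$ we treat $C^1$ graphs, but not general closed surfaces. Finally, we do not know whether every $C^{1,\alpha}$ immersion with finite $\cF_q$ is a limit of smooth ones with bounded $\cF_q$.

\section{Brief review of generalized Gauss graphs}\label{sec:review}

\subsection{Currents and curvatures}
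We refer to \cite{Fed} for currents and to \cite{AST,Del,KLM} for the notions below.

A generalized Gauss graph is an integer rectifiable $2$-current $\Sigma=\llbracket G,\eta,\beta\rrbracket$ in $\R^3_x\times\Sph_y$ which annihilates the form $y\cdot\de x$, and for which the $x$-component $\eta_0$ of the orientation is a nonnegative multiple of $*y$. It is \emph{special} if $\eta_0\neq0$ almost everywhere. We call it \emph{closed} if it has compact support and $\partial\Sigma=0$. All generalized Gauss graphs in this paper are closed and special, or are restrictions of such currents.

The \emph{area measure} $\mu_\Sigma\coloneqq|\eta_0|\beta\,\cH^2\res G$ has the same null sets as $\|\Sigma\|$. At almost every $(x,y)$ the tangent plane of $G$ is $\{(\tau,A\tau):\tau\in y^\perp\}$, where $A\colon y^\perp\to y^\perp$ is symmetric. We set $H\coloneqq\tr A$ and $K\coloneqq\det A$, so that $|A|^2=H^2-2K$. The functionals \eqref{CH} and \eqref{F} are defined on $\Sigma$ by integrating against $\mu_\Sigma$.

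Testing $\partial\Sigma=0$ with the form $\det(X(x),y,\de x)$ gives
\[
\int\operatorname{div}_{y^\perp}X\,\de\mu_\Sigma=\int H\,X\cdot y\,\de\mu_\Sigma .
\]
Thus, if $H\in L^2$, the projection of $\Sigma$ to $\R^3$ is an integral varifold with square integrable mean curvature. We recall some consequences of the monotonicity formula \cite{Sim}, \cite[Appendix~A]{KS}. First,
\begin{equation}\label{arearatio}
\mu_\Sigma(B_r(x)\times\Sph)\leq Cr^2\int H^2\,\de\mu_\Sigma\qquad\text{for all $x$ and $r$.}
\end{equation}
Second, the density $\lim_{r\to0}\mu_\Sigma(B_r(x)\times\Sph)/\pi r^2$ exists everywhere and is at most $\frac1{16\pi}\int H^2\,\de\mu_\Sigma$. Third, at every point of the support the density is at least one, and the blow-ups subconverge to stationary integral cones, with local Hausdorff convergence of the supports. The third statement is local.

\subsection{Graphs and immersions}
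Let $U\subset\R^2$ be open and let $u\in W^{2,p}(U)$ with $\det D^2u\in L^1(U)$. The graph of $\nabla u$ has no boundary over $U$ if
\begin{equation}\label{closed}
\int_U(\mathrm{id},\nabla u)^*\de\omega=0\qquad\text{for every $\omega\in\mathcal D^1(U\times\R^2)$.}
\end{equation}
This holds for smooth $u$, and hence, by approximation, for every $u\in W^{2,2}(U)$. On the graph of $u$ we have $K=(1+|\nabla u|^2)^{-2}\det D^2u$, and $|A|$ is comparable to $|D^2u|$ as long as $\nabla u$ is bounded.

Let $M$ be a closed oriented surface. A $C^1$ immersion $f\colon M\to\R^3$ with normal $\nu$ is \emph{admissible} if it is locally the graph of a $W^{2,2}$ function. By \eqref{closed}, its Gauss graph $\Sigma_f\coloneqq(f,\nu)_\#\llbracket M\rrbracket$ is closed and special. Its support is $(f,\nu)(M)$, and integrals against $\mu_{\Sigma_f}$ are the usual integrals over $M$.

\section{The H\"older estimate for graphs}\label{sec:graphs}

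In this section $p,q\in(1,\infty)$ and $\alpha$ are as in \eqref{range}, and $p'\coloneqq p/(p-1)$. The condition in \eqref{range} reads $2q>p'$. We set
\begin{equation}\label{gamma}
\gamma\coloneqq\frac{2q-p'}{2q+p'}\in(0,1),\qquad\text{so that}\qquad\frac1\alpha=p'+\frac{p'-1}\gamma .
\end{equation}

\subsection{Technical lemmas}
Let $U\subset\R^2$ be open, bounded, and convex, and let $u\in W^{2,p}(U)$ satisfy \eqref{closed} and
\begin{equation}\label{bound}
\int_U\big(|D^2u|^p+|\det D^2u|^q\big)\,\de x\leq\Lambda .
\end{equation}
These assumptions are invariant under isometries of the plane and under $u\mapsto-u$. In Lemmas~\ref{lem:layer}--\ref{lem:chord} we also assume that $u\in C^1(U)$. The constants $c,C>0$ depend only on $p$, $q$, and $\Lambda$. We write $x=(x_1,t)$ and $g\coloneqq\partial_1u$, and we denote by $D^t$ the horizontal section of a set $D$ at height $t$.

The first lemma relates the height and the width of a layer.

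\begin{lemma}\label{lem:layer}
Let $D\Subset U$ be open, let $J$ be an open interval of length $\delta$, and let $I=(t_0-L,t_0+L)$. Assume that
\begin{itemize}
\item[(i)] $g\notin J$ on $\partial D\cap(\R\times I)$;
\item[(ii)] $\cH^1(D^{t_0})\leq w$;
\item[(iii)] $g(D^t)\supset J$ for almost every $t$ in a subinterval of $I$ of length $L/2$.
\end{itemize}
Then
\begin{equation}\label{layer}
(\delta L)^{p'}\leq C\big(wL+(L/\delta)^{2q}\big).
\end{equation}
In particular, if $w=0$ then $\delta\leq C_0L^\gamma$, with $C_0=C_0(p,q,\Lambda)$.
\end{lemma}

\begin{proof}
Fix an integer $n\geq2q$ and a nonzero $\chi\in C_c^\infty((0,1))$ with $0\leq\chi\leq1$. If $J=(b,b+\delta)$, let $\Psi(s)\coloneqq\chi((s-b)/\delta)^n$. Then
\begin{equation}\label{Psi}
|\Psi''|\leq C\delta^{-2}\Psi^{1-1/q}.
\end{equation}
Denote by $(z_1,z_2)$ the gradient variables. For $\zeta\in C_c^\infty(U)$, condition \eqref{closed} with $\omega=\zeta(x)\Psi'(z_1)\,\de z_2$, cut off for large $|z|$, gives
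\[
\int_U\zeta\,\Psi''(g)\det D^2u\,\de x=\int_U\Psi'(g)\big(\partial_{12}u\,\partial_2\zeta-\partial_{22}u\,\partial_1\zeta\big)\,\de x .
\]
By (i) and the continuity of $g$, the functions $\Psi(g)$, $\Psi'(g)$, and $\Psi''(g)$ vanish near $\partial D\cap(\R\times I)$. We may therefore take $\zeta=\one_D\,\phi(t)$ with $\phi\in C_c^\infty(I)$. Since $\Psi'(g)\partial_{12}u=\partial_2(\Psi(g))$, we obtain, in the sense of distributions on $I$,
\begin{equation}\label{ode}
\ell''(t)=-\int_{D^t}\Psi''(g)\det D^2u\,\de x_1,\qquad\text{where}\quad\ell(t)\coloneqq\int_{D^t}\Psi(g)\,\de x_1 .
\end{equation}
The function $\ell$ is continuous, and $\ell(t_0)\leq w$ by (ii). For $0<s<L$ we thus have
\[
\ell(t_0+s)+\ell(t_0-s)\leq2w+L\int_I|\ell''|\,\de t .
\]
Let $X\coloneqq\int_I\ell\,\de t$. Integrating in $s$, and using \eqref{Psi}, \eqref{ode}, and H\"older's inequality, we get $X\leq2wL+C(L/\delta)^2X^{1-1/q}$. By Young's inequality,
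\begin{equation}\label{upper}
X\leq C\big(wL+(L/\delta)^{2q}\big).
\end{equation}

For almost every $t$ as in (iii), $g(\cdot,t)$ is absolutely continuous, and the area formula gives
\[
c\,\delta=\int_J\Psi^{1/p'}\,\de s\leq\int_{D^t}\Psi(g)^{1/p'}|\partial_{11}u|\,\de x_1 .
\]
Integrating in $t$ and using H\"older's inequality, we find $\delta L\leq CX^{1/p'}$. Together with \eqref{upper}, this proves \eqref{layer}.
\end{proof}

Next we prove a maximum principle in which nothing is assumed on the flat side of the domain.

\begin{lemma}\label{lem:cap}
Let $D\Subset U$ be open and contained in $\{0<t<L\}$. If $g\leq b$ on $\partial D\cap\{t>0\}$, then $g\leq b+CL^\gamma$ on $\overline D$.
\end{lemma}

\begin{proof}
Fix $x^*\in D$, at height $t^*$. We construct heights $t_k>t^*$ and levels $b_k\geq b$ such that $L_k\coloneqq t_k-t^*\leq2^{-k}L$ and
\[
g\leq b_k\quad\text{on }\partial D_k\cap\{t>0\},\qquad\text{where}\quad D_k\coloneqq D\cap\{t<t_k\}.
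\]
We start with $t_0=L$ and $b_0=b$. Given $t_k$ and $b_k$, let $b_{k+1}\coloneqq b_k+2C_0L_k^\gamma$. Conditions (i) and (ii) of Lemma~\ref{lem:layer} hold for $D_k$, with $J=(b_k,b_{k+1})$, $I=(t_k-L_k,t_k+L_k)$, and $w=0$. The conclusion of that lemma fails, so (iii) must fail. Hence there is $t_{k+1}\in(t^*,t^*+L_k/2)$ such that $g$ omits a value of $J$ on $D^{t_{k+1}}$. Since $g\leq b$ at the ends of each component of this section, $g\leq b_{k+1}$ on the whole section. This completes the induction.

Now $t_k\to t^*$ and $b_k\leq b+CL^\gamma$. By continuity, $g(x^*)\leq b+CL^\gamma$.
\end{proof}

\begin{lemma}\label{lem:chord}
Let $\Gamma\subset U$ be a path joining two distinct points $z$ and $z'$, at distance less than $L$ from the line through them. Let $e$ be a unit vector parallel to this line and let $J$ be an interval. If $\partial_eu\in J$ on $\Gamma$, then
\[
\dist(\partial_eu,J)\leq CL^\gamma\qquad\text{on the segment }[z,z'].
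\]
\end{lemma}

\begin{proof}
We may assume that the line is $\{t=0\}$ and that $e=e_1$. Let $x\in[z,z']\setminus\Gamma$, and take a small disc centered at $x$ and disjoint from $\Gamma$. The winding numbers of the closed curve $\Gamma\cup[z',z]$ on the upper and lower half discs differ by one. After a reflection, we may assume that the winding number on the upper one is not zero.

Let $D$ be the component of $\{t>0\}\setminus\Gamma$ containing this half disc. The winding number is constant on $D$, so $D$ lies in the convex hull of $\Gamma$. Moreover, $\partial D\cap\{t>0\}\subset\Gamma$ and $x\in\overline D$. We conclude by applying Lemma~\ref{lem:cap} to $u$ and to $-u$.
\end{proof}

For $p\geq2$, the continuity of the gradient need not be assumed.

\begin{lemma}\label{lem:C1}
If $p\geq2$ and $u\in W^{2,p}(U)$ satisfies \eqref{bound}, then $u\in C^1(U)$.
\end{lemma}

\begin{proof}
Let $Q\Subset U$ be a square of side $L$, parallel to the axes, and suppose that the trace of $g$ on $\partial Q$ is at most $b$. We repeat the proof of Lemma~\ref{lem:cap} with $D=Q$. We choose each $t_{k+1}$ so that $g(\cdot,t_{k+1})$ is absolutely continuous, agrees with the trace of $g$, and is at most $b$ at both ends. This only excludes a null set of heights.

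The trace of $g$ on $\partial D_k$ is then at most $b_k$. Hence, for $\Psi$ supported in $(b_k,b_{k+1})$, the functions $\one_{D_k}\Psi(g)$ and $\one_{D_k}\Psi'(g)$ belong to $W^{1,2}_0(U)$. We have $\int_U\de v\wedge\de(\partial_2u)=0$ for every $v\in W_0^{1,2}(U)$, and the choice $v=\phi(t)\one_{D_k}\Psi'(g)$ gives \eqref{ode}. The continuous representative of $\ell$ vanishes at $t_k$, because $\ell=0$ above $t_k$. Thus Lemma~\ref{lem:layer} holds for $D_k$, and the induction goes through. Since $t\mapsto g(\cdot,t)$ is continuous in $L^2$, we obtain $g\leq b+CL^\gamma$ almost everywhere in $Q$.

Applying this to $\pm u$ on the squares $Q_L$ centered at a given point, we get
\[
\operatorname{ess\,osc}_{Q_L}g\leq\osc_{\partial Q_L}g+CL^\gamma\qquad\text{for almost every small $L$.}
\]
The right-hand side tends to zero along a sequence $L\to0$, because
\[
\int_0^{L_0}(\osc_{\partial Q_L}g)^2\,\frac{\de L}{L}\leq C\int_U|\nabla g|^2\,\de x<\infty .
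\]
So $g$ has a continuous representative. The same argument applies to $\partial_2u$.
\end{proof}

\subsection{The main estimate}

\begin{theorem}\label{thm:main}
Let $p$, $q$, and $\alpha$ be as in \eqref{range}, and let $u\in W^{2,p}(B_5)$ satisfy \eqref{bound} with $U=B_5$. If $p<2$, assume also that $u$ is of class $C^1$ and satisfies \eqref{closed}. Then $u\in C^{1,\alpha}_{\mathrm{loc}}(B_5)$. If moreover $|\nabla u|\leq\Lambda$, then
\begin{equation}\label{holder}
|\nabla u(x)-\nabla u(x')|\leq C(p,q,\Lambda)\,|x-x'|^\alpha\qquad\text{for all }x,x'\in B_1 .
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:C1}, $u$ is of class $C^1$ in all cases. By localization and scaling it is enough to prove \eqref{holder}. We shall show that
\begin{equation}\label{long}
\theta\coloneqq|\partial_eu(x+we)-\partial_eu(x)|\leq Cw^\alpha
\end{equation}
for all $x\in B_1$, all unit vectors $e$, and all $w\in(0,1/2]$. Integration along segments then gives
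\[
|u(z)-u(x)-\nabla u(x)\cdot(z-x)|\leq C|z-x|^{1+\alpha}\qquad\text{for }|z-x|\leq1/2 .
\]
If $r=|x-x'|\leq1/4$, the first order Taylor polynomials of $u$ at $x$ and $x'$ therefore differ by at most $Cr^{1+\alpha}$ on $B_r(x)$, and \eqref{holder} follows.

\smallskip\noindent\emph{Step 1: choice of the layer.}
Take coordinates in which $x=0$ and $e=e_1$, and let $S\coloneqq[0,w]\times\{0\}$. Let $\varepsilon>0$ be a small constant, depending only on $p,q,\Lambda$, and set
\[
\delta\coloneqq\theta/100,\qquad L\coloneqq\varepsilon\,\delta^{1/\gamma}.
\]
Since $\delta\leq\Lambda$ and $\gamma<1$, we have $L\leq C\varepsilon\delta$. In particular, the rectangle $R\coloneqq(-2,2)\times(-L,L)$ is compactly contained in the domain of $u$. We may assume that $w\leq\varepsilon\delta$, since otherwise \eqref{long} is obvious.

Let $b_+$ and $b_-$ be the averages of $g(\cdot,0)$ over $[0,1]$ and $[-1,0]$. Choose an interval $J=(b,b+\delta)$ lying between $g(0,0)$ and $g(w,0)$, at distance at least $5\delta$ from each of the four numbers
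\[
g(0,0),\qquad g(w,0),\qquad b_+,\qquad b_- .
\]
Let $D$ be the union of those components of the open set $R\cap\{g\in J\}$ that meet $S$.

\smallskip\noindent\emph{Step 2: $D^0\subset S$.}
Otherwise, a path in $D$ joins a point $z\in S$ to a point $z'\notin S$ on the line $\{t=0\}$. By Lemma~\ref{lem:chord}, $\dist(g,J)\leq C\varepsilon^\gamma\delta\leq\delta$ on $[z,z']$. This segment contains an endpoint of $S$, which contradicts the choice of $J$.

\smallskip\noindent\emph{Step 3: $D\subset\{|x_1|<1\}$.}
Otherwise, a path in $D$ joins some $z\in S$ to a point $z'=(\pm1,t')$. Let $e'$ be the unit vector parallel to $z'-z$ with positive first component. Then $|e'-e_1|\leq CL$. Hence the path stays within distance $CL$ of the line through $z$ and $z'$, and $|\partial_{e'}u-g|\leq CL$. For small $\varepsilon$, Lemma~\ref{lem:chord} gives $\dist(\partial_{e'}u,J)\leq\delta$ on $[z,z']$.

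The average of $\partial_{e'}u$ over this segment is $\pm(u(z')-u(z))/|z'-z|$. Since $u$ is $\Lambda$-Lipschitz, it differs from $b_\pm$ by at most $C(w+L)\leq\delta$. Thus $\dist(b_\pm,J)\leq2\delta$, again a contradiction.

\smallskip\noindent\emph{Step 4: $g(D^t)\supset J$ whenever $|t|<L$.}
On $\partial D\cap R$ the function $g$ only takes the values $b$ and $b+\delta$. Therefore the map
\[
\Theta\coloneqq\begin{cases}\exp\big(2\pi i(g-b)/\delta\big)&\text{in }D,\\1&\text{in }R\setminus D\end{cases}
\]
is continuous. By Step~3, $\Theta(\cdot,t)$ defines a loop in the unit circle, and the degree of this loop does not depend on $t$. By Step~2, $D^0=S\cap\{g\in J\}$, and the values of $g$ at the ends of $S$ lie on opposite sides of $J$. So the degree is $\pm1$. Hence $\Theta(\cdot,t)$ is surjective for every $t$, which is the claim.

\smallskip\noindent\emph{Step 5: conclusion.}
By Steps 2--4, Lemma~\ref{lem:layer} applies with $t_0=0$. Our choice of $L$ gives $(L/\delta)^{2q}=\varepsilon^{2q-p'}(\delta L)^{p'}$, so for small $\varepsilon$ the last term in \eqref{layer} can be absorbed. With $\varepsilon$ now fixed, \eqref{gamma} yields
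\[
w\geq c\,\delta^{p'}L^{p'-1}\geq c\,\theta^{1/\alpha}.
\]
This is \eqref{long}.
\end{proof}

\begin{corollary}\label{cor:iso}
Let $f$ be a $W^{2,2}_{\mathrm{loc}}$ isometric immersion of a smooth Riemannian surface into $\R^3$. Then $f\in C^{1,1/5}_{\mathrm{loc}}$, and its normal is locally H\"older continuous with every exponent less than $1/3$.
\end{corollary}

\begin{proof}
In local coordinates, $\partial_{ij}f=\Gamma_{ij}^k\partial_kf+b_{ij}\nu$, with $\Gamma^k_{ij}$ smooth and $b_{ij}\in L^2_{\mathrm{loc}}$. The identity
\[
\partial_{11}f\cdot\partial_{22}f-|\partial_{12}f|^2=\partial_1(\partial_{22}f\cdot\partial_1f)-\partial_2(\partial_{12}f\cdot\partial_1f)
\]
extends to $W^{2,2}$ by approximation. Hence the Gauss equation holds and $\det(b_{ij})$ is locally bounded. It follows that each component $h$ of $f$ satisfies $\det D^2h\in L^2_{\mathrm{loc}}$. Theorem~\ref{thm:main} with $p=q=2$ gives $f\in C^{1,1/5}_{\mathrm{loc}}$.

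In particular, the image of $f$ is locally the graph of a function $u\in C^1\cap W^{2,2}$ with $\det D^2u$ bounded. We apply Theorem~\ref{thm:main} to $u$ with $p=2$ and $q$ arbitrarily large.
\end{proof}

The next two remarks show that \eqref{range} cannot be improved. Fix a nonzero $\phi\in C_c^\infty((0,1)^2)$. For $0<w\leq L$ and $\theta>0$, the function $v(x_1,t)\coloneqq\theta w\,\phi(x_1/w,t/L)$ has a gradient that changes by $c\,\theta$ over a distance $w$, and
\begin{equation}\label{wrinkle}
\int|D^2v|^p\,\de x\simeq\theta^pw^{1-p}L,\qquad\int|\det D^2v|^q\,\de x\simeq\theta^{2q}wL^{1-2q}.
\end{equation}

\begin{remark}[The exponent]\label{rem:sharp}
Assume \eqref{range} and $q\geq p/2$, so that $\alpha\leq\gamma$. Let $v_k$ correspond to $\theta=2^{-k}$, $w=\theta^{1/\alpha}$, and $L=\theta^{1/\gamma}$. Both quantities in \eqref{wrinkle} are then of order one. Let $u$ be the sum of translates of the functions $k^{-2}v_k$, with disjoint supports shrinking to a point. The partial sums are smooth. They converge to $u$ in $C^1\cap W^{2,p}$, and their Hessian determinants converge in $L^q$. Thus $u$ satisfies the assumptions of Theorem~\ref{thm:main}, but $u\notin C^{1,\alpha'}$ for every $\alpha'>\alpha$, and $D^2u\notin L^s$ for every $s>p$. The graph of $u$ can be inserted into a flat part of a smooth closed surface.
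\end{remark}

\begin{remark}[$2/p+1/q\geq2$]
In this case $2q\leq p'$, where we also allow $q=1$. Take $\theta=1$ and $w=L^{p'-1}$, and let $L\to0$. The functions $v$ are smooth and uniformly Lipschitz, and both integrals in \eqref{wrinkle} stay bounded. Their gradients are not equicontinuous. So no estimate like \eqref{holder} holds, with any modulus of continuity.
\end{remark}

\section{Regularity, compactness, and existence of minimizers}\label{sec:closed}

From now on $p=2$, $q\in(1,\infty)$, and $\alpha=(q-1)/(3q-1)$. We consider a closed special generalized Gauss graph $\Sigma$ with $\cF_q(\Sigma)\leq\Lambda$. The constants $c,C>0$ depend only on $q$ and $\Lambda$. To apply Theorem~\ref{thm:main} we need a scale, depending only on $q$ and $\Lambda$, below which the normals are under control.

\subsection{Technical lemmas}
Fix $y_0\in\Sph$ and let $Z_\delta\coloneqq\R^3\times\{y\in\Sph:|y-y_0|<\delta\}$, for $0<\delta\leq1/4$. Fix also an orthonormal basis $e_1,e_2,e_3$ with $e_i\cdot y_0=1/\sqrt3$.

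A \emph{piece of level $\delta$} is an integral current $T$ with the same orientation as $\Sigma$, such that
\[
\|T\|\leq\|\Sigma\|\res Z_\delta\qquad\text{and}\qquad\spt\partial T\subset\{|y-y_0|=\delta\}.
\]
We denote by $\mu_T$ its area measure and by $L(T)$ the diameter of the projection of $\spt T$ to $\R^3$. By slicing theory, $\Sigma\res Z_\delta$ is a piece for almost every $\delta$, and $T\res Z_{\delta'}$ is a piece for almost every $\delta'<\delta$.

Every integral current is a countable sum of indecomposable ones, in such a way that both the masses and the boundary masses add up. In dimension one, the indecomposable currents are simple Lipschitz arcs or loops \cite[4.2.25]{Fed}. In particular, every piece is a sum of indecomposable pieces of the same level.

\begin{lemma}\label{lem:area}
If $T$ is a piece of level $\delta$ and $\delta/2\leq\delta'<\delta$, then
\[
\mu_T(Z_{\delta'})\leq C\bigg(\frac{L(T)}{\delta-\delta'}\bigg)^{2q}\int|K|^q\,\de\mu_T .
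\]
\end{lemma}

\begin{proof}
We use a formula of Minkowski type. After a translation, $|x|\leq L(T)$ on $\spt T$. Let $\psi\colon\Sph\to[0,1]$ be the $n$-th power of a standard cutoff function, with $n\geq2q$, equal to one on $\{|y-y_0|\leq\delta'\}$ and compactly supported in $\{|y-y_0|<\delta\}$. Let $F$ be its one-homogeneous extension. On $\Sph$ we have
\[
y\cdot\nabla F=\psi,\qquad D^2F\,y=0,\qquad|D^2F|\leq C(\delta-\delta')^{-2}\psi^{1-1/q}.
\]
With $\xi\coloneqq\nabla F(y)$ and $h\coloneqq x\cdot y$, consider the $1$-forms
\[
\omega_1\coloneqq\det(x,\xi,\de x),\qquad\omega_2\coloneqq h\det(y,x,\de\xi).
\]
Let $(\tau_1,\tau_2,y)$ be a positive orthonormal basis, and set $B\coloneqq D^2F(y)A$, which maps $y^\perp$ to itself. On the tangent vectors $(\tau_1,A\tau_1)$ and $(\tau_2,A\tau_2)$, the differentials of these forms take the values
\[
\de\omega_1=-2\psi+h\tr B,\qquad\de\omega_2=h\tr B+P(A\tau_1,A\tau_2)-P(A\tau_2,A\tau_1),
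\]
where
\[
P(a,a')\coloneqq(x\cdot a)\det(y,x,D^2F\,a')+h\det(a,x,D^2F\,a').
\]
The antisymmetric part of the bilinear form $P$ is a multiple of the area form of $y^\perp$. Therefore the terms containing $P$ add up to at most $C|x|^2|D^2F||K|$ in absolute value.

Both $\omega_1$ and $\omega_2$ vanish near $\spt\partial T$, so $T(\de\omega_2-\de\omega_1)=0$. This gives
\[
\int\psi\,\de\mu_T\leq C\bigg(\frac{L(T)}{\delta-\delta'}\bigg)^2\int\psi^{1-1/q}|K|\,\de\mu_T ,
\]
and the claim follows from H\"older's inequality.
\end{proof}

\begin{lemma}\label{lem:slices}
Let $T$ be a piece of level $\delta$, and let $T'$ be an indecomposable piece of level $\delta'<\delta$ with $\|T'\|\leq\|T\|$. Then
\begin{equation}\label{diam}
(\delta-\delta')L(T')\leq\sqrt3\int|A|\,\de\mu_T .
\end{equation}
Moreover, let $x_0\in\R^3$ and $d(x)\coloneqq\max_i|e_i\cdot(x-x_0)|$. If $\spt T'$ meets both $\{d\leq r\}$ and $\{d\geq2r\}$, then
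\begin{equation}\label{annulus}
\frac r6\leq\int_{\{r<d<3r\}}\Big(\frac1r+\frac{|A|}{\delta-\delta'}\Big)\,\de\mu_T .
\end{equation}
\end{lemma}

\begin{proof}
Let $e$ be one of the vectors $\pm e_i$. For almost every $s$, the slice of $T$ at $\{e\cdot(x-x_0)=s\}$ is a sum of Lipschitz arcs and loops without cancellation. Their tangents are positive multiples of $(\tau,A\tau)$, where $\tau=y\times e$ up to a fixed sign. Since $(y\times e)\cdot(y_0\times e)\geq2/3-\delta>0$, the function $x\cdot(y_0\times e)$ is strictly monotone along each of these curves. So there are no loops, and every arc ends on $\{|y-y_0|=\delta\}$. Along the arcs, $|\de y|\leq|A|\,|\de x|$. By the coarea formula, for every Borel function $\phi\geq0$,
\begin{equation}\label{coarea}
\int\sum_{\text{arcs}}\int\phi\,|\de x|\,\de s\leq\int\phi\,\de\mu_T .
\end{equation}

Since $T'$ is indecomposable, its slice by a Lipschitz function is nonzero at almost every level between the minimum and the maximum of the function on $\spt T'$. Apply this to $e\cdot(x-x_0)$. At almost every such level, some arc of the slice of $T$ meets $Z_{\delta'}$, and on this arc $\int|A|\,|\de x|\geq\delta-\delta'$. By \eqref{coarea}, the width of $\spt T'$ in the direction $e$ is at most $(\delta-\delta')^{-1}\int|A|\,\de\mu_T$. This proves \eqref{diam}.

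Now slice $T'$ by $d$. For almost every $s\in(r,2r)$ the slice has positive mass over one of the six faces of the cube $\{d\leq s\}$. Hence there are $e\in\{\pm e_i\}$ and a set of levels $s\in(r,2r)$, of measure at least $r/6$, for which an arc of the slice of $T$ at $\{e\cdot(x-x_0)=s\}$ meets $Z_{\delta'}\cap\{d=s\}$. Follow this arc from such a point until it ends or until its projection to $\R^3$ has length $r$. The portion obtained lies in $\{r<d<3r\}$, and on it
\[
\int\Big(\frac1r+\frac{|A|}{\delta-\delta'}\Big)|\de x|\geq1 .
\]
Then \eqref{annulus} follows from \eqref{coarea}.
\end{proof}

These two estimates combine in a De Giorgi iteration. It shows that a direction of the normal, once attained, persists over a definite distance.

\begin{proposition}\label{prop:long}
If $T$ is a piece of level $\delta$ and $\mu_T(Z_{\delta/2})>0$, then
\[
L(T)\geq c\,\delta^\kappa,\qquad\text{where}\quad\kappa\coloneqq\frac{q+1}{q-1}.
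\]
\end{proposition}

\begin{proof}
We choose levels $\delta=\delta_0>\delta_1>\dots>\delta/2$ with $\delta_j-\delta_{j+1}\geq2^{-j-3}\delta$, and countable families $\cT_k$ of pieces of level $\delta_{2k}$, as follows. Let $\cT_0\coloneqq\{T\}$. Given $\cT_k$, choose $\delta_{2k+1}$ and $\delta_{2k+2}$ so that the restrictions of all its elements to the corresponding sets $Z_{\delta_j}$ are pieces. Let $\cT_{k+1}$ consist of the terms of a decomposition into indecomposable pieces of each $S\res Z_{\delta_{2k+2}}$, $S\in\cT_k$.

Set $L_k\coloneqq\sup_{S\in\cT_k}L(S)$. By Lemma~\ref{lem:area},
\begin{equation}\label{areak}
\mu_S(Z_{\delta_{2k+1}})\leq C\big(4^kL_k/\delta\big)^{2q}\int|K|^q\,\de\mu_S\qquad\text{for all }S\in\cT_k .
\end{equation}
We apply \eqref{diam} to $S\res Z_{\delta_{2k+1}}$ and use the Cauchy--Schwarz inequality and \eqref{areak}. This gives $L_{k+1}\leq C(4^k/\delta)^{q+1}L_k^q$. In terms of $Y_k\coloneqq\delta^{-\kappa}L_k$,
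\[
Y_{k+1}\leq C\,4^{k(q+1)}Y_k^q .
\]
If $CY_0^{q-1}\leq4^{-\kappa}$, induction gives $Y_k\leq4^{-k\kappa}Y_0$. Since $\kappa>1$, it follows that $4^kL_k\to0$. Summing \eqref{areak} over $S\in\cT_k$ and letting $k\to\infty$, we obtain $\mu_T(Z_{\delta/2})=0$, contrary to the assumption. Hence $Y_0\geq c$.
\end{proof}

\subsection{Regularity and compactness}
The counting argument in the first part of the next proof is modeled on the one used by Hutchinson \cite{Hut} for $p>2$. Proposition~\ref{prop:long} takes the place of his monotonicity formula.

\begin{theorem}\label{thm:currents}
Let $q>1$, and let $\Sigma$ be a closed special generalized Gauss graph with $\cF_q(\Sigma)\leq\Lambda$.
\begin{itemize}
\item[(i)] There are constants $N$ and $C$, depending only on $q$ and $\Lambda$, with the following property. If $0<\delta\leq1/8$, $\rho\leq e^{-C/\delta^2}$, and $x_0\in\R^3$, then the set
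\[
\{y:(x,y)\in\spt\Sigma\text{ for some }x\in B_\rho(x_0)\}
\]
is covered by $N$ balls of radius $4\delta$.
\item[(ii)] Over a neighborhood of any point of density less than two in the projection of $\spt\Sigma$, the current $\Sigma$ is the Gauss graph of an embedded surface of class $C^{1,\alpha}\cap W^{2,2}$.
\end{itemize}
In particular, if $\int H^2\,\de\mu_\Sigma<32\pi$, then $\Sigma$ is the Gauss graph of a closed embedded $C^{1,\alpha}$ surface.
\end{theorem}

\begin{proof}
(i) Let $y_0$ belong to the set in the statement. Choose $\delta'\in(\delta/2,\delta)$ and $\delta''\in(3\delta/2,2\delta)$ so that $\Sigma\res Z_{\delta'}$ and $T\coloneqq\Sigma\res Z_{\delta''}$ are pieces. In a decomposition of $\Sigma\res Z_{\delta'}$ into indecomposable pieces, some term $T'$ has positive mass in $Z_{\delta'/2}\cap\{|x-x_0|<\rho\}$. By Proposition~\ref{prop:long}, $\spt T'$ also meets $\{d\geq c\delta^\kappa\}$.

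Let $k\coloneqq\lceil\delta^{-2}\rceil$. If the constant $C$ in the statement is large enough, then $3^k\rho\leq c\delta^\kappa$. So \eqref{annulus} holds for each of the radii $r=3^j\rho$, $j=0,\dots,k-1$. Dividing it by $r$ and using $\delta''-\delta'\geq\delta/2$, we get
\begin{equation}\label{count}
\frac16\leq\int_{Z_{2\delta}\cap\{r<d<3r\}}\Big(\frac2{r^2}+\frac{|A|^2}{\delta^2}\Big)\,\de\mu_\Sigma .
\end{equation}
Suppose that the set contains $m$ points $y_0$ at mutual distances at least $4\delta$. The $mk$ domains of integration in \eqref{count} are then disjoint, and $\{d<3r\}\subset B_{6r}(x_0)$. Adding the inequalities and using \eqref{arearatio}, we find
\[
\frac{mk}6\leq C\Lambda k+\frac\Lambda{\delta^2}.
\]
Hence $m\leq N$. A maximal $4\delta$-separated subset gives the required cover.

(ii) Let $x_0$ be such a point. By (i), only finitely many points of $\spt\Sigma$ lie over $x_0$. Since the support is compact, over a small ball centered at $x_0$ the current $\Sigma$ splits into disjoint currents without boundary, one for each of these points. Each of them has density at least one at $x_0$. So there is just one point, say $(x_0,y_0)$, and $y\to y_0$ on $\spt\Sigma$ as $x\to x_0$.

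Every tangent cone at $x_0$ therefore has tangent plane $y_0^\perp$ almost everywhere. Being a cone, it is contained in $y_0^\perp$. By the constancy theorem and the density bound, it is this plane with multiplicity one.

Take coordinates $x=(x',x_3)$ with $x_0=0$ and $y_0=(0,0,1)$. For small $r$, the projection of $\spt\Sigma$ to $\R^3$ stays away from the top and the bottom of the cylinder $\{|x'|<r,\ |x_3|<r\}$. The part of $\Sigma$ over this cylinder thus projects to a constant multiple of the disc $\{|x'|<r\}$. This projection preserves the orientation, and the area ratio tends to one as $r\to0$. Hence the multiple is one, and exactly one point of $G$, with $\beta=1$, lies over almost every $x'$.

Since $\Sigma$ is special, it is there the graph of a bounded, approximately differentiable map $x'\mapsto(u,y)$ with $y=(-\nabla u,1)/\sqrt{1+|\nabla u|^2}$. Testing $\partial\Sigma=0$ with the forms $\zeta(x')x_3\,\de x_i$ and $\zeta(x')y_j\,\de x_i$, $i=1,2$, shows that the approximate derivatives of $u$ and $y$ are their weak derivatives. Thus $u\in W^{2,2}$ and $\det D^2u\in L^q$, and Theorem~\ref{thm:main} applies.

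The last assertion follows from the density bound recalled in Section~\ref{sec:review}.
\end{proof}

With $q=2$, Theorem~\ref{thm:currents} applies to every closed competitor of finite energy in the classes $\mathcal X^*_{A,c}$ and $\mathcal X^*_{A,c;a,v}$ of \cite{KLM}, and in particular to the minimizers found there. For immersions no condition on the density is needed.

\begin{theorem}\label{thm:compact}
Let $q>1$ and $\Lambda>0$.
\begin{itemize}
\item[(i)] There are $r_0,C>0$, depending only on $q$ and $\Lambda$, with the following property. If $f\colon M\to\R^3$ is an admissible immersion with $\cF_q(\Sigma_f)\leq\Lambda$, then every point of $M$ has a neighborhood which $f$ maps bijectively onto the graph of a function $u$ over the disc of radius $r_0$ in the tangent plane, with $|\nabla u|\leq1$ and $\|u\|_{C^{1,\alpha}}\leq C$.
\item[(ii)] Let $f_j\colon M_j\to\R^3$ be admissible immersions with $\cF_q(\Sigma_{f_j})\leq\Lambda$ and with images in a fixed compact set. Then there is an admissible $C^{1,\alpha}$ immersion $f\colon M\to\R^3$ such that, along a subsequence, $M_j$ is diffeomorphic to $M$ and $\Sigma_{f_j}\rightharpoonup\Sigma_f$. The local graph functions converge in $C^1$ and weakly in $W^{2,2}$, and $\cF_q(\Sigma_f)\leq\Lambda$.
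\end{itemize}
\end{theorem}

\begin{proof}
(i) Apply Theorem~\ref{thm:currents}(i) with $\delta=1/(80N)$ and $\rho=e^{-C/\delta^2}$. Given $m\in M$, let $V$ be the component of $f^{-1}(B_\rho(f(m)))$ containing $m$. The set $\nu(V)$ is connected and is covered by $N$ balls of radius $4\delta$, so its diameter is at most $1/10$.

On $V$, the projection to the tangent plane at $m$ is therefore a local diffeomorphism, and it shortens curves by a factor of at most $\sqrt2$. Since $M$ is closed, segments of length $\rho/2$ issuing from $f(m)$ in that plane can be lifted to $V$. The lifts form a graph with $|\nabla u|\leq1$. Theorem~\ref{thm:main}, after rescaling, gives the $C^{1,\alpha}$ bound on the disc of radius $r_0\coloneqq\rho/10$.

(ii) We glue the limits of the local graphs, as in \cite{Lan}. By (i), each component of $M_j$ has area at least $\pi r_0^2$. The number of components is thus bounded, and we may assume that $M_j$ is connected.

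With respect to the induced distance, the graph parametrizations given by (i) are $2$-bi-Lipschitz, and the image of a disc of radius $s$ contains the concentric metric ball of radius $s$. By the area bound, a bounded number of them, $\phi_{j,i}\colon B_{r_0}\to M_j$, suffices for the sets $\phi_{j,i}(B_{r_0/4})$ to cover $M_j$. Along a subsequence, $M_j$ converges in the Gromov--Hausdorff sense to a compact connected space $M$. The maps $f_j$ converge to a map $f$, and the $\phi_{j,i}$ converge to open bi-Lipschitz embeddings $\phi_i$ whose images cover $M$.

We may also assume that the base planes converge and that the graph functions converge in $C^1$ and weakly in $W^{2,2}$. Then each $f\circ\phi_i$ is a graph of class $C^{1,\alpha}\cap W^{2,2}$. The transition maps are compositions of these graphs with orthogonal projections, so they are of class $C^{1,\alpha}$ and preserve the orientation. Thus $M$ is a closed oriented surface and $f$ is an admissible immersion.

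The Hessian determinants of the graph functions converge in the sense of distributions, because of their divergence structure, and hence weakly in $L^q$. A cutoff function on $B_{r_0}$, transported by the $\phi_{j,i}$ and normalized, gives partitions of unity that converge uniformly in the charts. Using them, we obtain $\Sigma_{f_j}\rightharpoonup\Sigma_f$, the lower semicontinuity of each term in $\cF_q$, and the convergence of $\int K$. Finally, $\int K=4\pi\deg\nu=2\pi\chi(M)$ for every admissible immersion. Hence $M_j$ has the same genus as $M$ for large $j$.
\end{proof}

\begin{remark}[The closure of smooth Gauss graphs]
Consider the smallest class that contains the Gauss graphs of smooth closed immersed surfaces and is closed under weak limits with bounded $\cF_q$ and bounded supports. By Theorem~\ref{thm:compact}, all its elements are Gauss graphs of $C^{1,\alpha}$ immersions. By Remark~\ref{rem:sharp}, the exponent cannot be raised.

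This class does not contain all closed special generalized Gauss graphs with finite $\cF_q$. Let $\sigma$ be the inverse stereographic projection, and consider the branched sphere
\[
\zeta\mapsto\Big(1+\frac{\operatorname{Re}\zeta^5}{1+|\zeta|^{10}}\Big)\sigma(\zeta^2),\qquad\zeta\in\mathbb C\cup\{\infty\}.
\]
It has bounded curvature and a closed Gauss graph. Over a small punctured disc around a branch point, this Gauss graph is a connected double cover. It is therefore not a sum of Gauss graphs of $C^1$ functions on the disc.
\end{remark}

\subsection{Minimization problems}
Let $M$ be a closed connected oriented surface, and let $a,v,c>0$. We denote by $\mathcal I_{c;a,v}(M)$ the class of admissible immersions $f\colon M\to\R^3$ such that
\[
\int1\,\de\mu_{\Sigma_f}=a,\qquad\frac13\int x\cdot y\,\de\mu_{\Sigma_f}=v,\qquad\int K^2\,\de\mu_{\Sigma_f}\leq c .
\]
These are the constraints on area, volume, and Gaussian curvature of the second problem in \cite[Theorem~4.9]{KLM}.

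\begin{theorem}\label{thm:min}
Let $\alpha_H>0$ and $\alpha_K,H_0\in\R$. If $\mathcal I_{c;a,v}(M)$ is not empty, then the problem
\[
\min\big\{\cE(\Sigma_f):f\in\mathcal I_{c;a,v}(M)\big\}
\]
has a solution, and every solution parametrizes an immersed surface of class $C^{1,1/5}$. The same holds if the genus of $M$ is not prescribed.
\end{theorem}

\begin{proof}
Let $f_j$ be a minimizing sequence. Since $\int|K|\leq\sqrt{ac}$ and $\alpha_H>0$, the integrals of $H^2$ and of $|A|^2=H^2-2K$ are bounded. So $\cF_2(\Sigma_{f_j})$ is bounded. The covering in the proof of Theorem~\ref{thm:compact} bounds the diameters. After translations, which change neither the energy nor the constraints, that theorem gives a limit immersion $f$ with the same genus as a subsequence.

Area and volume pass to the limit by the $C^1$ convergence of the local graphs. In the charts, $H$ and $K$ converge weakly in $L^2$. Hence $\int K$ converges, while $\int K^2$ and $\int(H-H_0)^2$ are lower semicontinuous. Thus $f$ satisfies the constraints and is a minimizer. The regularity of every minimizer follows from Theorem~\ref{thm:compact}(i) with $q=2$.
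\end{proof}

\end{document}
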